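\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\Xb{\mathbf b}\def\Xd{\mathbf d}\def\Xe{\mathbf e}\def\Xf{\mathbf f}
\def\Xp{\mathbf p}\def\Xr{\mathbf r}\def\Xu{\mathbf u}\def\Xv{\mathbf v}
\def\Xx{\mathbf x}\def\Xy{\mathbf y}\def\Xz{\mathbf z}
\newcommand{\Hcurl}{H(\mathrm{curl})}
\newcommand{\Papp}{P_{\mathrm{app}}}
\newcommand{\Pned}{P_{\mathrm{Ned}}}
\newcommand{\Csm}{C_{\mathrm{sm}}}
\newcommand{\Mt}{\widetilde M}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\range}{range}

\title{Coarse Variables and the Complexity of Approximate Ideal
Interpolation for $\Hcurl$ on Cubic Meshes}
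\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of jump-stable interpolation in algebraic multigrid for
lowest-order $\Hcurl$ problems on three-dimensional cubic meshes. Shen,
Brannick, Falgout, Kahl, and Schroder showed that harmonic extension from coarse
line integrals is stable for every curl--curl coefficient. We prove that, in the
worst case over two-valued coefficients, applying this interpolation is
equivalent up to polylogarithmic factors to solving an arbitrary linear system
on a three-dimensional grid. Any interpolation from the same coarse variables is
at least as hard if its stability constant is bounded by a power less than one
of the contrast. Yet the curl--curl systems in question can themselves be solved
in nearly linear time. We then add flux moments on the coarse faces. For
coarsening by a factor $m\ge16$, the hardness persists with fewer than
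$(m-14)^2/2$ moments per face. For every fixed $m\ge2$, a separation property of
the moments is necessary and sufficient for Schwarz relaxation to satisfy a
jump-independent smoothing estimate. This property also yields a sparse
interpolation with a two-grid bound valid for all curl--curl coefficients. It
can be achieved with $\lceil m^2/2\rceil$ moments and no fewer, which for $m=2$
means one additional unknown per coarse face.
\end{abstract}

\noindent\textbf{Key words.} algebraic multigrid, ideal interpolation, $\Hcurl$,
coefficient jumps, complexity of linear systems

\section{Introduction}\label{sec:intro}
Algebraic multigrid (AMG) solves a sparse linear system
\begin{equation}\label{eq:system}
  A\Xu=\Xf,\qquad A\in\mathbb R^{n\times n},
\end{equation}
by combining a smoother with a coarse problem generated by an interpolation $P$.
In the generalized AMG (GAMG) framework~\cite{FV}, one selects coarse variables
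$R\Xu$ and then approximates the ideal interpolation, which extends prescribed
coarse values with the least energy. This strategy presumes that the extension
is no harder than~\eqref{eq:system} itself. For diagonally dominant matrices and
a classical C/F splitting the presumption is justified, since the extension is a
solve with another diagonally dominant matrix.

For $\Hcurl$ problems, the coarse variables must also respect the discrete
gradients, which form a large near-kernel. Geometric
multigrid~\cite{Hiptmair,AFW}, auxiliary-space preconditioners~\cite{HX}, and
structure-preserving AMG~\cite{RS,ParELAG} are designed around these gradients.
Jones and Lee~\cite{JL} adapted the interpolation to variable coefficients, and
Napov and Perrussel~\cite{NP} proved two-level bounds that allow certain jumps.
These works do not give bounds for an arbitrary curl--curl coefficient $\mu$.
Spectral coarse spaces~\cite{GenEO,KSA} do control the contrast, but their
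coarse variables depend on the coefficient through local eigenproblems.

Shen, Brannick, Falgout, Kahl, and Schroder~\cite{Shen} showed that fixed coarse
variables suffice for stability. They take line integrals along coarse edges and
extend them harmonically to all other edges. The resulting approximate ideal
interpolation $\Papp$ is energy stable for every $\mu$ and gives a two-grid bound
under a smoothing assumption. In three dimensions, however, $\Papp$ is dense, and
their estimates of the smoothing constant grow with the contrast. They leave a
practical three-dimensional interpolation open. Density by itself is no
obstruction, since a dense matrix may be applied quickly by an inner iteration
or in compressed form.

On the complexity side, graph Laplacian systems can be solved in nearly linear
time~\cite{ST}. Kyng and Zhang~\cite{KZ} showed that slightly larger classes are
as hard as general sparse systems. Ding et al.~\cite{DKPZ} proved the same for
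Laplacians of two-dimensional complexes, using complexes that do not embed in
three dimensions. Closest to our construction, Augenstein~\cite{Aug} encoded
sparse systems in the permittivity of an indefinite time-harmonic Maxwell
problem. In these results it is the given system that is hard. They do not
address the components of a multigrid method for an easy system.

In this work, we ask how the cost of jump-stable interpolation compares with the
cost of solving~\eqref{eq:system}, and which coarse variables make it cheap. We
consider lowest-order edge elements on cubic meshes with a constant mass shift.
Our first result is that applying $\Papp$, for coefficients with values $1$ and
$\kappa$, has the same worst-case complexity exponent as solving general linear
systems on three-dimensional grids (Theorem~\ref{thm:equiv}). The reduction
applies to every interpolation from the same coarse variables with stability
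constant $O(\kappa^{1-\theta})$, $\theta>0$, however it is represented. If one of
these could be applied in nearly linear time, then dense $k\times k$ systems with
polynomially bounded integer entries and condition number could be solved in
nearly $k^2$ operations. For the same coefficients, \eqref{eq:system} reduces to
a graph Laplacian. We also show, with no complexity assumption, that the exactly
commuting variant of $\Papp$ is not jump stable (Corollary~\ref{cor:commuting}).

Our second result identifies what the coarse variables lack. We add a fixed
space of flux moments on each coarse face and characterize the spaces for which
Schwarz relaxation satisfies the smoothing assumption for all $\mu$
(Theorem~\ref{thm:smoothing}). For these spaces we construct a sparse
interpolation with a jump-independent two-grid bound
(Theorem~\ref{thm:sparse} and Corollary~\ref{cor:twogrid}). With coarsening
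factor $m$, this takes $\lceil m^2/2\rceil$ moments per face. For $m\ge16$, fewer
than $(m-14)^2/2$ moments leave the interpolation as hard as before
(Theorem~\ref{thm:few}), so the two counts agree to leading order.

The paper proceeds as follows. Section~\ref{sec:background} fixes the
discretization and recalls the GAMG estimates. Section~\ref{sec:lines} proves
the hardness results for line integrals, Section~\ref{sec:moments} treats face
moments, and Section~\ref{sec:conc} gives conclusions.

\section{Background}\label{sec:background}
\subsection{The Curl--Curl Equation on a Cubic Mesh}
Let $\Omega\subset\mathbb R^3$ be a box whose longest side has length one. It is
divided into cubic \emph{fine cells} of side $1/\ell$, grouped into \emph{coarse
cells} of $m\times m\times m$ fine cells. We take $m=2$ until
Section~\ref{sec:moments}. Consider
\[
  \nabla\times(\mu\,\nabla\times\Xu)+\beta_0\Xu=\Xf\quad\text{in }\Omega,
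  \qquad \Xu\times\mathbf n=0\quad\text{on }\partial\Omega,
\]
where $\mu>0$ is constant on each fine cell and $\beta_0>0$ is constant. After
the fine cells are rescaled to unit size, lowest-order N\'ed\'elec elements give
\[
  A=A^{(s)}(\mu)+\beta A^{(m)},\qquad \beta=\beta_0/\ell^2,
\]
with stiffness matrix $A^{(s)}$ and mass matrix $A^{(m)}$. The unknowns are the
integrals along the interior edges. The symbol $\lesssim$ hides absolute
constants, which in Section~\ref{sec:moments} may depend on $m$ and on the
chosen moments.

Let $G$, $C$, and $D$ be the signed incidence matrices from interior nodes to
interior edges, from these to interior faces, and from these to cells. Then
$\ker C=\range G$ and $\ker D=\range C$. We call $C\Xv$ the \emph{flux} of $\Xv$.
For a face $f$ between cells $t$ and $t'$, put $w_f=\mu_t+\mu_{t'}$, and let
$W=\operatorname{diag}(w_f)$. The one-dimensional element mass matrix has
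eigenvalues $1/6$ and $1/2$, so
\begin{equation}\label{eq:norms}
  \tfrac16\,C^TWC\le A^{(s)}\le\tfrac12\,C^TWC,\qquad
  \tfrac19\,I\le A^{(m)}\le I.
\end{equation}
The matrix $H=C^TC+GG^T$ is a direct sum of three seven-point Laplacians, each
with Dirichlet conditions in two directions and Neumann conditions in the third.
Sine and cosine transforms diagonalize it, and $H\ge8\ell^{-2}I$. Hence
$C^\dagger=H^{-1}C^T$ and its transpose can be applied in $O(n\log n)$
operations, and
\begin{equation}\label{eq:friedrichs}
  \|C^\dagger\|_2\le\ell .
\end{equation}

\subsection{Stable Extensions in the GAMG Theory}
Let $RP=I$, and let $M$ be a smoother with $M+M^T-A$ positive definite. Define
\[
  E_{TG}=(I-M^{-1}A)\bigl(I-P(P^TAP)^{-1}P^TA\bigr),\qquad
  \Mt=M(M+M^T-A)^{-1}M^T .
\]
The smoothing assumption of~\cite{Shen} reads
\begin{equation}\label{eq:smoothing}
  \|\Xz\|_{\Mt}^2\le\Csm\|\Xz\|_A^2,\qquad \Xz\in\ker R .
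\end{equation}
Under this assumption, the GAMG theory~\cite{FV} gives
\begin{equation}\label{eq:gamg}
  \|E_{TG}\|_A^2\le1-\bigl(\Csm\|I-PR\|_A^2\bigr)^{-1}.
\end{equation}
We call $\Xv$ an \emph{$\eta$-stable extension} of a coarse vector $\Xx$ if
\[
  R\Xv=\Xx\qquad\text{and}\qquad
  \Xv^TA\Xv\le\eta\,\Xe^TA\Xe\quad\text{whenever }R\Xe=\Xx .
\]
If $\|PR\|_A^2\le\eta$, then $P\Xx$ is such an extension. Ideal interpolation
has $\eta=1$.

In the refinement-based method of~\cite{Shen}, $R$ adds the values on the two
halves of each interior coarse edge. We omit the factor $1/\sqrt2$ used there,
which affects neither $\ker R$ nor $PR$. Let $S_I$ inject the fine edges that do
not lie on coarse edges, and let $A_{II}=S_I^TAS_I$. Then
\begin{equation}\label{eq:Papp}
  \Papp=\tfrac12\bigl(I-S_IA_{II}^{-1}S_I^TA\bigr)R^T ,
\end{equation}
and $\|\Papp R\|_A\lesssim1$ for all $\mu$ and $\beta_0$
by~\cite[Theorem~3.3]{Shen}.

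Let $C_c$ be the coarse analogue of $C$, and let $\Sigma$ add the fine fluxes on
each coarse face. Stokes' theorem gives
\begin{equation}\label{eq:stokes}
  \Sigma C=C_cR .
\end{equation}
The N\'ed\'elec interpolation satisfies
\begin{equation}\label{eq:ned}
  R\Pned=I,\qquad\|\Pned\|_2\lesssim1,\qquad
  \|C\Pned\Xx\|_2\lesssim\|C_c\Xx\|_2 .
\end{equation}
For $1\le\mu\le\kappa$, it therefore produces $O(\kappa)$-stable extensions in
linear time.

\subsection{A Fast Solver for the Fine Problem}
Running times count arithmetic operations, in expectation for randomized
algorithms, and tolerances satisfy $0<\varepsilon\le1/2$. Spielman and
Teng~\cite{ST} solve a consistent system with a weighted graph Laplacian $L$
having $O(n)$ nonzeros, to relative accuracy $\varepsilon$ in the $L$-seminorm, in
time $n\log^{O(1)}(n/\varepsilon)$. The following consequence is the classical
scalar-potential reduction of magnetostatics; compare~\cite{Cohen}. We record it
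only for comparison.

\begin{proposition}\label{prop:easy}
Fix $0<\beta_0\le1$. If $1\le\mu\le\kappa$, then~\eqref{eq:system} can be solved
to relative accuracy $\varepsilon$ in the $A$-norm in time
$n\log^{O(1)}(n\kappa/\varepsilon)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:norms} and~\eqref{eq:friedrichs}, $A$ is spectrally equivalent to
$\widehat A=C^TWC+\beta(I-C^\dagger C)$. The matrix $L=DW^{-1}D^T$ is a graph
Laplacian. The symmetric matrix $U=W^{-1}-W^{-1}D^TL^\dagger DW^{-1}$ satisfies
$DU=0$ and $UWC=C$. Since $\ker D=\range C$, we obtain
\[
  \widehat A^{-1}=C^\dagger U(C^\dagger)^T+\beta^{-1}(I-C^\dagger C).
\]
Richardson iteration with this preconditioner converges at a fixed rate. All
factors have norms polynomial in $n\kappa$, so a fixed rate is retained when
$L^\dagger$ is applied with accuracy $(n\kappa)^{-O(1)}$.
\end{proof}

\section{Line Integrals as Coarse Variables}\label{sec:lines}
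In this section, we encode a linear system in a two-valued coefficient. A fine
cell is \emph{soft} if $\mu=1$ there and \emph{stiff} if $\mu=\kappa$. An interior
fine face is \emph{open} if both of its cells are soft, and \emph{closed}
otherwise. For large $\kappa$, the flux of a field of moderate energy is nearly a
circulation through the open faces.

To see the effect of the coarse variables, consider a single coarse face.
By~\eqref{eq:stokes}, prescribing $R\Xv$ fixes the total flux through it. Suppose
that this total is zero and that only two diagonally opposite fine faces are
open. These faces must then carry opposite fluxes, although their cells are not
neighbors. No such coupling is present in the fine problem. Itai~\cite{Itai}
observed that equal-flow constraints make network flow as expressive as linear
programming. We show that the fixed, periodic constraints imposed by $R$ are
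enough to express any linear system.

\subsection{Grid systems and networks}
\begin{definition}\label{def:grid}
A \emph{grid matrix} with parameters $(N,\rho,q)$ is an integer matrix $B$ with
$|B_{ij}|<2^q$ and no zero row or column, together with the following layout in a
box $\Lambda\subset\mathbb Z^3$ of $N$ sites. Each column $j$ has a set
$X_j\subset\Lambda$ and each row $i$ has a set $Y_i\subset\Lambda$, all connected
in the nearest-neighbor graph. Every site lies in at most $\rho$ of these sets,
and $Y_i\cap X_j\ne\emptyset$ whenever $B_{ij}\ne0$.
\end{definition}

After scaling and rounding, a fixed-order finite element matrix on a
quasi-uniform mesh of a box is a grid matrix with $\rho=O(1)$, whatever the
differential equation. A dense $k\times k$ matrix has a layout with $N=k^2$ and
$\rho=2$, given by the rows and columns of a square.

Any matrix with at most $k^2$ nonzeros has a layout with $N=O(k^3)$ and
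$\rho=O(1)$, by the routing idea of Kolmogorov and Barzdin~\cite{KB}. Indeed, list
the nonzeros twice along a path that fills a $k\times k$ square, once by rows and
once by columns. Let $Y_i$ be the segment occupied by row $i$. Let $X_j$ be the
segment occupied by column $j$, together with a route between the two positions
$(a,b)$ and $(a',b')$ of each of its nonzeros. The route rises to some height,
moves to $(a',b)$ and then to $(a',b')$, and descends. Using $2k$ heights, a greedy
choice gives different heights to routes with equal $b$ or equal $a'$. Every site
then lies on at most four routes.

A \emph{network} is a directed multigraph without loops whose nodes are of three
types. A \emph{signal} $\sigma$ assigns a real number to each arc. A \emph{copy
node} requires equal values on its arcs. A \emph{sum node} requires inflow to
equal outflow. \emph{Source $i$} has one arc and requires the value $b_i$ on it,
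where $\Xb=(b_i)$ is the right-hand side. The \emph{defect} of a signal is the
largest absolute violation of any of these equations. Copy and sum nodes play the
roles of the two junctions of a bond graph~\cite{Paynter}. The next lemma is the
binary-expansion reduction of~\cite{Itai,KZ}, arranged to preserve locality.

\begin{lemma}\label{lem:network}
For every grid matrix $B$ there is a network, with $\nu$ nodes, say, and a
distinguished arc $a_j$ for each column, with the following properties. All
degrees are one, two, or three, and no copy node has degree two. The nodes are
placed at sites of $\Lambda$, at most $K\lesssim\rho^2q$ per site, and arcs join
equal or neighboring sites. Moreover:
\begin{enumerate}
\item[(i)] If $B\Xy=\Xb$, some signal of defect zero has
  $\|\sigma\|_\infty\lesssim2^q\nu\|\Xy\|_\infty$.
\item[(ii)] If $\sigma$ has defect $\delta$ and $y_j=\sigma_{a_j}$, then
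  $\|B\Xy-\Xb\|_\infty\lesssim2^q\nu^2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Span each $X_j$ by a tree of copy nodes. Span each $Y_i$ by a tree of sum nodes,
with an additional outgoing arc to source $i$. For each nonzero $B_{ij}$, place
copy nodes $c_0,\dots,c_{q-1}$ at a site of $X_j\cap Y_i$, and attach $c_0$ to the
column tree there. For $1\le k<q$, add a sum node with two incoming arcs from
$c_{k-1}$ and one outgoing arc to $c_k$. Whenever $2^k$ occurs in the binary
expansion of $|B_{ij}|$, join $c_k$ to the row tree. This arc points into the tree
if $B_{ij}>0$ and out of it otherwise. Replace each node of degree above three by
a path of degree-three nodes of the same type, and attach a new copy leaf to each
copy node of degree two. Let $a_j$ be any arc incident with the $j$th column
tree.

For (i), assign $y_j$ to the arcs at the column tree and $2^ky_j$ to those at
$c_k$. The net flow from the nodes $c_k$ into the $i$th row tree is
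$(B\Xy)_i=b_i$, and it can be routed along the tree to the source. Each value is a
sum of $O(\nu)$ terms of size at most $2^q\|\Xy\|_\infty$.

For (ii), the values on two arcs incident with the same tree of copy nodes differ
by at most $\nu\delta$. Let $\epsilon_k$ be the largest deviation from $2^ky_j$ on
the arcs at $c_k$. Then $\epsilon_0\le\nu\delta$ and
$\epsilon_k\le2\epsilon_{k-1}+2\nu\delta$, so $\epsilon_k\le3\cdot2^k\nu\delta$.
Adding the equations of the row tree and of its source gives the bound.
\end{proof}

We next draw the network in the lattice. The argument is a local version of the
general-position technique of orthogonal graph drawing~\cite{ESW}.

\begin{lemma}\label{lem:drawing}
The network can be drawn in a box of $\mathbb Z^3$ whose sides are $108K$ times
those of $\Lambda$. Nodes become distinct points, and arcs become simple lattice
paths that meet only at common end nodes. The paths at a node leave it along
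different axes.
\end{lemma}

\begin{proof}
Place each arc at the site of its tail, and call both nodes and arcs
\emph{objects}. There are at most $4K$ objects per site. Give each object a label
$c\in\{0,\dots,108K-1\}$ that encodes its site $\lambda$ modulo $3$ and its number
within the site. Put it at the point $108K\lambda+(c,c,c)$, which lies in the
\emph{block} $108K\lambda+[0,108K)^3$. Distinct objects whose sites have
$\ell_\infty$-distance at most two then differ in all three coordinates.

At each node $\xi$, assign different axes to the incident arcs. If the arc $\zeta$
has axis $i$, join $\xi$ to $\zeta$ by a \emph{half-path} of three segments, which
change the coordinates $i,i+1,i+2$ (modulo $3$) in this order. The half-path stays
in the blocks of $\xi$ and $\zeta$. Each of its points has at least two coordinates
taken from $\xi$ or $\zeta$. Hence it contains no other node. Also, two half-paths
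can meet only if they have an object in common, since at a common point some
coordinate is taken from an object of each.

Suppose that two half-paths start at $\xi$, with axes $i$ and $i+1$, and end at
$\zeta$ and $\zeta'$. On the first, the $i$th coordinate differs from $\xi_i$
except at $\xi$. Any other common point therefore lies on the last segment of the
second, where coordinates $i+1$ and $i+2$ are those of $\zeta'$. One of these is
also taken from $\xi$ or $\zeta$, which is impossible. Finally, choose a simple
path between the end nodes in the union of the two halves of each arc.
\end{proof}

\subsection{Realization by a two-valued coefficient}\label{sec:tiles}
We now regard lattice points as coarse cells. Let $d_1,d_2,d_3$ be unit vectors
along three different axes, with arbitrary signs. Label the fine cells of a
coarse cell by sign strings, so that $({+}{-}{+})$ lies in the direction
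$d_1-d_2+d_3$ from the center. Two fine cells share a face exactly when their
strings differ in one place. The four fine faces in a coarse face normal to $d_1$
have the \emph{offsets} $\pm d_2\pm d_3$.

A \emph{tile} is a choice of soft cells in a coarse cell, and its \emph{pieces} are
the components of that set under face adjacency. Table~\ref{tab:tiles} lists six
tiles, each with certain coarse faces designated as \emph{ports}. In every tile,
each port meets exactly two soft cells, and these have opposite offsets.

\begin{table}[ht]
\centering
\caption{The tiles. Ports are given by their outward normals.}\label{tab:tiles}
\smallskip
\begin{tabular}{lll}
\toprule
Tile & Ports & Pieces\\
\midrule
straight & $-d_1,\ d_1$ &
 $\{({-}{+}{+}),({+}{+}{+})\}$,\quad $\{({-}{-}{-}),({+}{-}{-})\}$\\
turn & $-d_1,\ d_2$ &
 $\{({-}{+}{+})\}$,\quad $\{({-}{-}{-}),({+}{-}{-}),({+}{+}{-})\}$\\
copy & $d_1,\ d_2,\ d_3$ &
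 $\{({-}{+}{+})\}$,\quad $\{({+}{-}{+})\}$,\quad $\{({+}{+}{-})\}$\\
sum & $d_1,\ d_2,\ d_3$ &
 $\{({+}{+}{+})\}$,\quad
 $\{({-}{-}{-}),({+}{-}{-}),({-}{+}{-}),({-}{-}{+})\}$\\
source & $d_1$ & $\{({+}{+}{-})\}$,\quad $\{({+}{-}{+})\}$\\
end & $d_1$ &
 $\{({+}{+}{+}),({-}{+}{+}),({-}{-}{+}),({-}{-}{-}),({+}{-}{-})\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:tiles}
For the network of Lemma~\ref{lem:network}, there are a mesh with
$\nu\le n\lesssim K^3N$, a set of soft cells, an oriented fine face $f_a$ for each
arc $a$, and a matrix $J$ whose columns are distinct signed unit vectors, such
that the following hold for every $\Xb$.
\begin{enumerate}
\item[(i)] For each signal $\sigma$ of defect zero there is a $\phi\in\ker D$
  that vanishes on closed faces and satisfies $\Sigma\phi=C_cJ\Xb$ and
  $\|\phi\|_\infty\lesssim\|\sigma\|_\infty$.
\item[(ii)] If $\phi\in\ker D$ and $\Sigma\phi=C_cJ\Xb$, then the signal
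  $\sigma_a=\phi_{f_a}$ has defect $\lesssim\sum_{f\ \mathrm{closed}}|\phi_f|$.
\end{enumerate}
If $\Lambda$ is a cube, then $\Omega$ can be taken to be a cube.
\end{lemma}

\begin{proof}
\emph{Cables.} Straight and turn tiles along a lattice path form two nonadjacent
strands, which we call positive and negative. The positive strand may enter a
cell at any of the four offsets, since the sign of $d_3$ is free in both tiles. A
straight tile preserves the offset. A turn from direction $d_1$ to direction $d_2$
sends the offsets $\pm(d_2+d_3)$ to $\pm(-d_1+d_3)$. Thus it applies the quarter
rotation about $d_3$ that takes $d_1$ to $d_2$.

On a straight run in direction $d_1$, three steps may be replaced by the detour
\[
  d_2,\ d_3,\ d_1,\ -d_2,\ d_1,\ -d_3,\ d_1 .
\]
Its first three turns send $d_2\mapsto d_3$ and $d_3\mapsto-d_2$, and its
remaining turns cancel in pairs. The detour therefore permutes the four offsets
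cyclically. Dilate the drawing of Lemma~\ref{lem:drawing} by $16$. On one dilated
lattice edge of each path, insert between zero and three consecutive detours,
starting after the third step. They stay within transverse distance one of that
edge and at least three steps from its ends, so the paths remain disjoint. In this
way we can prescribe the offset of the positive strand at both ends of every arc.

Dilate once more, by $3$. Every used coarse cell now has two coordinates divisible
by $3$. Hence two used cells share a face only if they are consecutive on a path.
Put straight and turn tiles on the inner cells of the paths.

\emph{Nodes.} Use the end tile for copy nodes of degree one, and the tile of the
same name for all other nodes, with ports facing the incident paths. An unused
port of a sum tile is simply closed. For source $i$ in the coarse cell $T$, also
make the coarse cells $T+d_2$, $T+d_2+d_3$, and $T+d_3$ entirely soft. Within
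$\ell_\infty$-distance two of $T$, the only path cells lie on the ray from $T$ in
direction $d_1$. The three new cells therefore share no face with any used cell
other than $T$ and each other. Let $E_i$ be the coarse edge common to these four
cells. The $i$th column of $J$ is the unit vector of $E_i$, signed so that its
coarse flux circulates along
\begin{equation}\label{eq:ring}
  T\to T+d_2\to T+d_2+d_3\to T+d_3\to T .
\end{equation}
Enclose everything in a box with sides $O(K)$ times those of $\Lambda$, and make
all other fine cells stiff. Note that $C_cJ\Xb$ vanishes on every port.

\emph{Node equations.} Suppose first that $\phi\in\ker D$ vanishes on closed faces
and that $\Sigma\phi=C_cJ\Xb$. Each strand carries a constant flux, and the two
fluxes at a port are opposite. Let $\sigma_a$ be the flux of the positive strand in
the direction of the arc $a$, measured at its first face $f_a$. At each port $d_k$
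of a node tile we mark one soft cell and write $\tau_k$ for the flux entering the
tile there.

In a copy tile, mark the cell with the minus sign in place $k+1$ (modulo $3$).
Conservation in the three pieces says $\tau_1=\tau_2=\tau_3$. In a sum tile, mark
$({+}{+}{+})$. Conservation in either piece says $\tau_1+\tau_2+\tau_3=0$. In a
source tile, mark $({+}{+}{-})$. Its only other open face is the only open face
between $T$ and $T+d_2$, so $\tau_1=b_i$. An end tile imposes no condition.

At each end of an arc we have $\tau_k=\pm\sigma_a$, and either sign can be obtained
by attaching the positive strand to the marked or to the unmarked cell. Choose the
minus sign for arcs leaving a sum node and the plus sign otherwise. The equations
above are then exactly those of the network.

\emph{Proof of (i) and (ii).} Given $\sigma$ of defect zero, put the fluxes
$\pm\sigma_a$ on the open faces of the ports of $a$. Put the flux $b_i$ on one fixed
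open fine face in each of the four coarse faces crossed by~\eqref{eq:ring}. Every
piece in every coarse cell then has zero net inflow. Routing along a spanning tree
of each piece proves (i). For (ii), let $\delta=\sum_{f\ \mathrm{closed}}|\phi_f|$.
Conservation over a whole strand, conservation in a piece, and the prescribed total
on a coarse face each hold for the open faces with an error of at most $\delta$.
Every node equation was derived from a bounded number of these identities.
\end{proof}

\subsection{The complexity of stable interpolation}
\begin{theorem}\label{thm:universal}
Let $B$ be a grid matrix with parameters $(N,\rho,q)$. There are a mesh with
$n\lesssim\rho^6q^3N$ unknowns, a set of soft cells, and matrices $J$ and $Q$, all
computable in time $n\log^{O(1)}n$, with the following property. For all
$\kappa\ge1$, $0\le\beta_0\le1$, and $\Xb\in\range B$, every $\eta$-stable
extension $\Xv$ of $J\Xb$ satisfies
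\begin{equation}\label{eq:universal}
  \|BQC\Xv-\Xb\|_2\lesssim4^qn^5\sqrt{\eta/\kappa}\;\|B^\dagger\Xb\|_2 .
\end{equation}
The columns of $J$ and the rows of $Q$ are signed unit vectors.
\end{theorem}

\begin{proof}
Use the explicit constructions of Lemmas~\ref{lem:network}--\ref{lem:tiles}, and let
$Q$ select the fluxes through the oriented faces $f_{a_j}$. Apply
Lemmas~\ref{lem:network}(i) and~\ref{lem:tiles}(i) to $\Xy=B^\dagger\Xb$. This gives
$\phi\in\ker D$, vanishing on closed faces, with $\Sigma\phi=C_cJ\Xb$ and
\[
  \|\Xb\|_2\le\|\phi\|_2\lesssim2^qn^{3/2}\|\Xy\|_2 .
\]
Put $\Xu=C^\dagger\phi$ and
\begin{equation}\label{eq:competitor}
  \Xe=\Xu+\Pned(J\Xb-R\Xu).
\end{equation}
By~\eqref{eq:stokes}, $C_c(J\Xb-R\Xu)=0$. Thus~\eqref{eq:ned}
and~\eqref{eq:friedrichs} give $R\Xe=J\Xb$, $C\Xe=\phi$, and
$\|\Xe\|_2\lesssim\ell\|\phi\|_2$. Since $w_f=2$ on open faces and
$\beta\ell^2\le1$, we have $\Xe^TA\Xe\lesssim\|\phi\|_2^2$. On closed faces
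$w_f\ge\kappa$, so the stability of $\Xv$ implies
\[
  \sum_{f\ \mathrm{closed}}|(C\Xv)_f|
  \lesssim\bigl(n\kappa^{-1}\,\Xv^TA\Xv\bigr)^{1/2}
  \lesssim2^qn^2\sqrt{\eta/\kappa}\,\|\Xy\|_2 .
\]
Moreover, $DC\Xv=0$ and $\Sigma C\Xv=C_cJ\Xb$. Lemmas~\ref{lem:tiles}(ii)
and~\ref{lem:network}(ii) now bound each entry of $BQC\Xv-\Xb$ by a multiple of
$4^qn^4\sqrt{\eta/\kappa}\,\|\Xy\|_2$. There are at most $n$ entries.
\end{proof}

In particular, if $B$ is nonsingular and $P$ is any interpolation with $RP=I$ and
$\|PR\|_A^2=o(\kappa)$, then $QCPJ\to B^{-1}$ as $\kappa\to\infty$. Up to signs, the
inverse of $B$ appears as a limiting submatrix of $CP$.

\begin{theorem}\label{thm:equiv}
Fix $\gamma\ge1$, $c\ge0$, $0<\theta<1$, and a rational $\beta_0\in(0,1]$. In
{\rm(a)} and {\rm(b)}, the input is a cubic mesh of a box, an integer $\kappa\ge1$,
a coefficient with values in $\{1,\kappa\}$, and a coarse vector $\Xx$. The
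following statements are equivalent.
\begin{enumerate}
\item[(a)] A vector $\Xv$ with $R\Xv=\Xx$ and
  $\|\Xv-\Papp\Xx\|_A\le\varepsilon\|\Papp\Xx\|_A$ can be computed in time
  $n^\gamma\log^{O(1)}(n\kappa/\varepsilon)$.
\item[(b)] An $O(n^c\kappa^{1-\theta})$-stable extension of $\Xx$ can be computed
  in time $n^\gamma\log^{O(1)}(n\kappa)$.
\item[(c)] For every grid matrix $B$ and every $\Xb\in\range B$, a vector $\Xy$
  with $\|B\Xy-\Xb\|_2\le\varepsilon\|B^\dagger\Xb\|_2$ can be computed in time
  $N^\gamma\bigl(\rho q\log(N/\varepsilon)\bigr)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\|\Papp R\|_A\lesssim1$, statement (a) with $\varepsilon=1/2$ implies (b).

Assume (b) and apply Theorem~\ref{thm:universal}. The factor multiplying
$\|B^\dagger\Xb\|_2$ in~\eqref{eq:universal} is
$O(4^qn^{5+c/2}\kappa^{-\theta/2})$. It is at most $\varepsilon$ for an integer
$\kappa$ with $\log\kappa=O(q+\log(n/\varepsilon))$. A single extension then gives
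(c).

Assume (c). A multiple of $A_{II}$ is an integer matrix with $q=O(\log(n\kappa))$.
It has a layout on the fine cells with $\rho\le24$, in which the row and the column
of an edge occupy the four cells around that edge. The extreme eigenvalues of $A$
and their inverses are polynomially bounded in $n\kappa$, and
$\|\tfrac12R^T\Xx\|_2\le\|\Papp\Xx\|_2$. Performing the solve in~\eqref{eq:Papp} with
tolerance $\varepsilon(n\kappa)^{-O(1)}$ therefore gives (a). The constraint holds
exactly because $RS_I=0$.
\end{proof}

The layouts that follow Definition~\ref{def:grid} give the next statement.

\begin{corollary}\label{cor:general}
Suppose that {\rm(a)} or {\rm(b)} holds, and consider nonsingular integer systems
with polynomially bounded entries and condition number. Up to factors
polylogarithmic in the size and in $1/\varepsilon$, dense $k\times k$ systems can
then be solved to relative accuracy $\varepsilon$ in time $k^{2\gamma}$, and systems
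with $k$ nonzeros in time $k^{3\gamma/2}$.
\end{corollary}

Any $\gamma<4/3$ would thus improve on the quadratic time that is the best known for
general sparse systems; see the discussion in~\cite{Aug}. By
Proposition~\ref{prop:easy}, the fine problem has exponent one for the same inputs.
The value $\theta=0$, which is excluded in (b), is attained in linear time by
$\Pned$.

\subsection{The commuting interpolation}
Let $\Papp^s$ be defined by~\eqref{eq:Papp} with $A^{(s)}$ in place of $A$ and a
pseudoinverse in place of the inverse. It satisfies the commuting relation
exactly~\cite[Theorem~3.5]{Shen}, whereas stability is proved there for $\Papp$.
Theorem~\ref{thm:universal} shows that $\Papp^s$ can be almost as sensitive to the
contrast as $\Pned$.

\begin{corollary}\label{cor:commuting}
Let $0<\beta_0\le1$. For all large $\kappa$ there are a mesh of the unit cube with
$n\lesssim\log\kappa$ and a coefficient with values in $\{1/\kappa,1\}$ such that
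\[
  \|\Papp^sR\|_A^2\gtrsim\beta_0\,\kappa/\log^{11}\kappa .
\]
\end{corollary}

\begin{proof}
The vector $\Papp^s\Xx$ minimizes $\Xv^TA^{(s)}\Xv$ among the vectors that agree
with $\frac12R^T\Xx$ on the coarse edges. Any $\Xe$ with $R\Xe=\Xx$ can be brought to
this form by adding gradients at the edge midpoints. Hence $\Papp^s\Xx$ is a
$1$-stable extension for zero shift.

Let $B$ be the $k\times k$ matrix with $1$ on the diagonal and $-2$ on the
subdiagonal, laid out along a path in a cube of at most $8k$ sites. Then
$n\lesssim k$ and $\|B^{-1}\|_2\le2^k$. For the first unit vector $\Xb$, the solution
is $\Xy=(1,2,\dots,2^{k-1})^T$, and Theorem~\ref{thm:universal} gives
\[
  \|QC\Papp^sJ\Xb-\Xy\|_2\le c_0\,2^kk^5\kappa^{-1/2}\|\Xy\|_2
\]
with an absolute constant $c_0$. Take the largest $k$ for which the factor on the
right is at most $1/2$. Then $k\lesssim\log\kappa$ and
$\|\Papp^s\|_2^2\gtrsim4^k\gtrsim\kappa/\log^{10}\kappa$. Dividing $\mu$ by $\kappa$
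leaves $\Papp^s$ unchanged. For the new coefficient and the shift $\beta_0$, we have
$\beta_0n^{-1}I\lesssim A\lesssim I$, and the claim follows from $RR^T=2I$.
\end{proof}

\section{Face Moments as Coarse Variables}\label{sec:moments}
The cables of Section~\ref{sec:lines} cross coarse faces without being detected by
$R$. In this section, we add coarse variables on the faces and determine when they
remove this effect. We allow any coarsening factor $m\ge2$.

For an interior coarse face $F$, write $\phi_F\in\mathbb R^{m\times m}$ for the fine
fluxes through $F$ in the positive coordinate direction. Fix a space
$\cM\subset\mathbb R^{m\times m}$ that contains the constants. Let $R_\cM\Xv$ consist
of the coarse line integrals $R\Xv$ and the moments $g^T(C\Xv)_F$ for all $F$, where
$g$ runs through a basis of a complement of the constants in $\cM$. Relations
\eqref{eq:stokes} and~\eqref{eq:ned} hold for every $m$, so $R_\cM\Xv$ determines the
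moments for all $g\in\cM$. The method of~\cite{Shen} has $m=2$ and $\dim\cM=1$. The
other extreme, $\dim\cM=m^2$, is static condensation up to gradients.

\subsection{Hardness with few moments}
\begin{theorem}\label{thm:few}
Let $m\ge16$ and $\dim\cM<(m-14)^2/2$. Then Theorem~\ref{thm:universal} holds for
the coarse variables $R_\cM$, except that each column of $J$ now has a bounded number
of nonzeros. Consequently, statement {\rm(b)} of Theorem~\ref{thm:equiv} for $R_\cM$
implies {\rm(c)}.
\end{theorem}

\begin{proof}
Index the fine faces of a coarse face by $[1,m]^2$. Let $Z$ be a larger color class
of the checkerboard on $[8,m-7]^2$. Since $|Z|>\dim\cM$, there is a vector
$\psi\in\cM^\perp$ supported in $Z$ with $\psi_z=\|\psi\|_\infty=1$ for some $z\in Z$.
Its other entries sum to $-1$.

Use the layout of Section~\ref{sec:tiles}. In each tile, divide the core
$[6,m-5]^3$ by three coordinate planes into eight boxes, which take the place of the
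eight fine cells. At each used port, connect the core to the coarse face by five
layers over the square $\Theta=[6,m-5]^2$. Let $z^+$ and $z^-$ be the opposite corners
of $\Theta$ that belong to the positive and negative strands. Counted from the coarse
face, the soft cells in these layers are
\begin{enumerate}
\item the set $Z$;
\item all of $\Theta$ except the four neighbors of $z$;
\item $z$ and $z^-$;
\item $z^-$ and a shortest lattice path from $z$ to $z^+$;
\item $z^+$ and $z^-$.
\end{enumerate}
The set $Z$ contains no two neighbors, and $z$ has distance at least two from the
border of $\Theta$. These cells therefore form exactly two components. One joins $z$
to the positive strand, and the other joins $Z\setminus\{z\}$ to the negative strand.
Layers belonging to different ports of a cell share no face. In a source tile, join
the two soft boxes to the faces $d_2$ and $d_3$, respectively, by straight columns of
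five cells. The other three cells of~\eqref{eq:ring} remain entirely soft, and all
remaining fine cells are stiff.

The pieces and strands are connected as before. Let $f_a$ be the face $z$ of the first
port of $a$. The proof of Lemma~\ref{lem:tiles}(ii) uses only total fluxes through
coarse faces and is unchanged. In part (i), put the flux $\sigma_a\psi$, in the
direction of $a$, on each port of $a$. The strands carry $\pm\sigma_a$, and all moments
on the port vanish. Extend $J\Xb$ by the moments of the fluxes $b_i$ that were placed
on fixed fine faces along~\eqref{eq:ring}, and by zero moments elsewhere. The field
in~\eqref{eq:competitor}, formed with the line integrals in $J\Xb$, has flux $\phi$ and
hence satisfies $R_\cM\Xe=J\Xb$. The rest of the proof of
Theorem~\ref{thm:universal} and the proof that (b) implies (c) apply as written.
\end{proof}

\subsection{Separating moments and the smoothing assumption}
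Two fine faces of $F$ are \emph{neighbors} if they share an edge.

\begin{definition}\label{def:sep}
The space $\cM$ is \emph{separating} if the following holds. Whenever $Z_0$ and $Z_1$
are disjoint sets of fine faces and no member of $Z_0$ is a neighbor of a member of
$Z_1$, some $g\in\cM$ equals $0$ on $Z_0$ and $1$ on $Z_1$.
\end{definition}

A separating space restricts onto all functions on a checkerboard color class, so its
dimension is at least $\lceil m^2/2\rceil$. This bound is attained. Tile the face by
dominoes, with one single square left over if $m$ is odd, and take the functions that
are constant on each domino. No domino meets both $Z_0$ and $Z_1$, so this space is
separating.

For $\psi\in\mathbb R^{m\times m}$, put
$\|\psi\|_F^2=\sum_{f\subset F}(w_f+\beta)\psi_f^2$. By~\eqref{eq:norms},
\begin{equation}\label{eq:facenorm}
  \sum_F\|(C\Xe)_F\|_F^2\lesssim\|\Xe\|_A^2 .
\end{equation}
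The next lemma shows that a flux which separating moments cannot detect can be
removed locally, at no more than a fixed multiple of its own energy.

\begin{lemma}\label{lem:closure}
Let $\cM$ be separating, and let $\psi_F\in\cM^\perp$ for every interior coarse face
$F$. There is a vector $\Xv$, supported on the fine edges inside the coarse faces, such
that $(C\Xv)_F=\psi_F$ for all $F$ and
\[
  \|\Xv\|_A^2\lesssim\sum_jA_{jj}v_j^2\lesssim\sum_F\|\psi_F\|_F^2 .
\]
\end{lemma}

\begin{proof}
An edge inside $F$ contributes no flux to other coarse faces, so we treat one face and
write $\psi=\psi_F$. Each edge $j$ inside $F$ separates two neighbors $f$ and $f'$, and
$\Xv\mapsto(C\Xv)_F$ is the incidence matrix of the neighbor graph. Put
$\alpha_j=\min\{|\psi_f|,|\psi_{f'}|\}$.

Let $X$ be a set of fine faces of $F$, and let $\partial X$ be the set of edges that
separate it from its complement. For each $j\in\partial X$, select one of its two faces
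at which the minimum $\alpha_j$ is attained. Let $Y$ be the set of selected faces.
Definition~\ref{def:sep} applies to $Z_1=X\setminus Y$ and $Z_0=X^c\setminus Y$. It
gives a $g\in\cM$ that agrees with the indicator function $1_X$ outside $Y$. Since
$g^T\psi=0$,
\[
  \Bigl|\sum_{f\in X}\psi_f\Bigr|=|(1_X-g)^T\psi|
  \le(1+\|g\|_\infty)\sum_{j\in\partial X}\alpha_j
  \le c_\cM\sum_{j\in\partial X}\alpha_j .
\]
Here $c_\cM$ depends only on $\cM$, because there are finitely many pairs $(Z_0,Z_1)$.
By the max-flow min-cut theorem in Gale's form~\cite{Gale}, a demand of total zero can
be routed whenever the demand of every set is at most the capacity of its cut. Hence
there is a $\Xv$ with $(C\Xv)_F=\psi$ and $|v_j|\le c_\cM\alpha_j$.

The four cells around $j$ are exactly the cells adjacent to $f$ or $f'$. Therefore
$A_{jj}\lesssim w_f+w_{f'}+\beta$, and
\[
  A_{jj}v_j^2\lesssim(w_f+\beta)\psi_f^2+(w_{f'}+\beta)\psi_{f'}^2 .
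\]
Summation gives the second inequality. The first holds because a cell has twelve edges.
\end{proof}

\begin{lemma}\label{lem:gauge}
Suppose that $R\Xv=0$ and $(C\Xv)_F=0$ for all $F$. Then $\Xv=G\chi+\Xv_I$, where
$\|\chi\|_2\lesssim\|\Xv\|_2$ and $\Xv_I$ is supported on the edges inside the coarse
cells.
\end{lemma}

\begin{proof}
On the surface of a coarse cell, $\Xv$ has no circulation around any fine face, so it
has a potential there. Since $R\Xv=0$, we may take the potential to vanish at all eight
corners. The potentials of different cells then agree on common faces and edges, and
they vanish on $\partial\Omega$. Their values are sums of $O(m)$ nearby entries of $\Xv$.
Extend them by zero to the nodes inside the coarse cells.
\end{proof}

Let $M$ be one sweep of multiplicative Schwarz relaxation with exact block solves, in
any order. The blocks are the vertex patches $\operatorname{supp}G(:,i)$ and the sets of
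edges inside the coarse cells. For $m=2$ the latter are themselves vertex patches, so
the blocks are those of~\cite{Shen}. Let $\Pi_i$ be the $A$-orthogonal projection onto
block $i$. We use the standard comparison with additive relaxation (cf.~\cite{XZ}),
\begin{equation}\label{eq:additive}
  \tfrac14\|A\Xe\|_{\Mt^{-1}}^2\le\sum_i\|\Pi_i\Xe\|_A^2
  \lesssim\|A\Xe\|_{\Mt^{-1}}^2 .
\end{equation}
To verify it, let $\Xd_i=\Pi_i(\Xe-\sum_{j<i}\Xd_j)$ be the successive corrections. Then
\[
  \|A\Xe\|_{\Mt^{-1}}^2=\|\Xe\|_A^2-\Bigl\|\Xe-\sum_i\Xd_i\Bigr\|_A^2
  =\sum_i\|\Xd_i\|_A^2 .
\]
The middle expression is at most $2\sum_i(\Pi_i\Xe,\Xd_i)_A$, which gives the first
inequality. The second follows from $\Pi_i\Xe=\sum_{j\le i}\Pi_i\Xd_j$, since each block
interacts with a bounded number of others.

\begin{theorem}\label{thm:smoothing}
If $\cM$ is separating, then the smoothing assumption~\eqref{eq:smoothing} holds on
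$\ker R_\cM$ with $\Csm\lesssim1$, for every cubic mesh of a box, every $\mu>0$, and
every $\beta_0>0$. If $\cM$ is not separating and $\beta_0\le1$, then
$\Csm\gtrsim\kappa$ for a fixed mesh and a fixed set of soft cells.
\end{theorem}

\begin{proof}
Let $\cM$ be separating and let $R_\cM\Xz=0$. Apply Lemma~\ref{lem:closure} to
$\psi_F=(C\Xz)_F$, and then Lemma~\ref{lem:gauge} to $\Xz-\Xv$. This gives
$\Xz=\Xv+G\chi+\Xv_I$. By~\eqref{eq:facenorm},
$\|\Xv\|_A^2\lesssim\sum_jA_{jj}v_j^2\lesssim\|\Xz\|_A^2$. Since $A^{(s)}G=0$,
\[
  \|G\chi\|_A^2+\sum_i\|\chi_iG(:,i)\|_A^2\lesssim\beta\|\chi\|_2^2
  \lesssim\beta\|\Xz-\Xv\|_2^2\lesssim\|\Xz\|_A^2 .
\]
It follows that $\|\Xv_I\|_A\lesssim\|\Xz\|_A$, and the parts of $\Xv_I$ in different
coarse cells are $A$-orthogonal. Assign each entry of $\Xv$ to a vertex patch containing
its edge. We obtain a block decomposition $\Xz=\sum_i\Xz_i$ with
$\sum_i\|\Xz_i\|_A^2\lesssim\|\Xz\|_A^2$. By~\eqref{eq:additive}, every $\Xe$ satisfies
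\[
  (A\Xe)^T\Xz=\sum_i(\Pi_i\Xe,\Xz_i)_A\lesssim\|A\Xe\|_{\Mt^{-1}}\|\Xz\|_A .
\]
Choosing $A\Xe=\Mt\Xz$ proves~\eqref{eq:smoothing}.

Now suppose that Definition~\ref{def:sep} fails for $Z_0$ and $Z_1$. By linear duality,
some $\psi\in\cM^\perp$ is supported in $Z_0\cup Z_1$ and has
$\sum_{f\in Z_1}\psi_f=1$. Fix a mesh containing a row of three coarse cells. Make the
outer two soft, make the columns over $Z_0\cup Z_1$ in the middle one soft, and make all
other cells stiff. Send the flux $\psi$ along these columns and close it in the outer
cells, which is possible because its entries sum to zero. As in~\eqref{eq:competitor},
this is the flux of some $\Xz\in\ker R_\cM$, and $\|\Xz\|_A\lesssim1$.

Let $\Xr^T\Xv$ be the flux of $\Xv$ through $Z_1$ on the coarse face between the first two
cells, so that $\Xr^T\Xz=1$. A vector $\Xv$ supported in one block has no flux on at least
one of the two coarse faces of the row. The columns over $Z_1$ have no open lateral face
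leading out of them. Conservation therefore gives
\[
  |\Xr^T\Xv|\le\sum_{f\ \mathrm{closed}}|(C\Xv)_f|\lesssim\kappa^{-1/2}\|\Xv\|_A .
\]
Thus $\|\Pi_iA^{-1}\Xr\|_A\lesssim\kappa^{-1/2}$ for all $i$. By~\eqref{eq:additive},
$1\le\|\Xr\|_{\Mt^{-1}}\|\Xz\|_{\Mt}\lesssim\kappa^{-1/2}\|\Xz\|_{\Mt}$.
\end{proof}

The constants alone are not separating. On cubic meshes, Schwarz relaxation therefore
violates the smoothing assumption for the coarse variables of~\cite{Shen}. This is
consistent with the growth of $\Csm$ measured there on tetrahedra.

\subsection{Sparse interpolation and two-grid convergence}
For a coarse vector $\Xx$, we define $P_\cM\Xx$ in three steps.
\begin{enumerate}
\item Divide each line integral equally among the $m$ fine edges of its coarse edge.
\item On each interior coarse face $F$, let $\phi_F$ minimize $\|\phi_F\|_F$ subject to
  the moments determined by $\Xx$, including the total flux. Give the edges inside $F$
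  the values of least Euclidean norm that produce this flux.
\item Extend $A$-harmonically to the edges inside each coarse cell.
\end{enumerate}
The second step is solvable because the neighbor graph is connected and the total flux
agrees with the line integrals. The map is linear and $R_\cM P_\cM=I$. Each column is
supported in at most four coarse cells, so $P_\cM$ can be formed in $O(n)$ operations.

\begin{theorem}\label{thm:sparse}
If $\cM$ is separating, then $\|P_\cM R_\cM\|_A\lesssim1$ for every cubic mesh of a box,
every $\mu>0$, and every $\beta_0>0$.
\end{theorem}

\begin{proof}
Let $\Xx=R_\cM\Xe$, and let $\Xp$ be the result of the first two steps, with zeros inside
the coarse cells. By minimality, $\|\phi_F\|_F\le\|(C\Xe)_F\|_F$. Together
with~\eqref{eq:facenorm}, this gives
\[
  \beta\|\Xp\|_2^2\lesssim\beta\|\Xe\|_2^2+\beta\sum_F\|\phi_F\|_2^2
  \lesssim\|\Xe\|_A^2 .
\]
Apply Lemma~\ref{lem:closure} to $\psi_F=(C\Xe)_F-\phi_F\in\cM^\perp$, obtaining $\Xv$ with
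$\|\Xv\|_A\lesssim\|\Xe\|_A$. By Lemma~\ref{lem:gauge}, $\Xe-\Xv-\Xp=G\chi+\Xv_I$, where
\[
  \|G\chi\|_A^2\lesssim\beta\|\Xe-\Xv-\Xp\|_2^2\lesssim\|\Xe\|_A^2 .
\]
The vector $\Xe-\Xv-G\chi$ agrees with $\Xp$ on the surface of every coarse cell. As in the
stability proof of~\cite{Shen}, it competes with the harmonic extension, and so
\[
  \|P_\cM\Xx\|_A\le\|\Xe-\Xv-G\chi\|_A\lesssim\|\Xe\|_A .\qedhere
\]
\end{proof}

Combining Theorems~\ref{thm:smoothing} and~\ref{thm:sparse} with~\eqref{eq:gamg} gives a
bound that needs no smoothing assumption.

\begin{corollary}\label{cor:twogrid}
Let $\cM$ be separating. The two-grid method with interpolation $P_\cM$, one Schwarz
sweep, and an exact coarse solve satisfies $\|E_{TG}\|_A\le1-c$, where $c>0$ depends
only on $m$ and $\cM$, and not on the mesh size, $\mu$, or $\beta_0$.
\end{corollary}

For $m=2$, the domino space adds one unknown per coarse face, namely the flux through one
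half of it. The second step splits the flux of each half between its two fine faces in
inverse proportion to $w_f+\beta$, and the third step is a $6\times6$ solve. Away from the
boundary there are $6$ coarse and $24$ fine unknowns per coarse cell. The Galerkin matrix
is assembled from $18\times18$ cell matrices. It has $53$ structural nonzeros in an edge
row and $31$ in a face row, compared with $33$ in a row of $A$. Under refinement, the
two-level operator complexity therefore tends to
\[
  1+\frac{3\cdot53+3\cdot31}{24\cdot33}<1.32 .
\]

\section{Conclusions}\label{sec:conc}
On three-dimensional cubic meshes, jump-stable interpolation from coarse line integrals is
as hard as solving a general linear system on a grid, even though the fine problem reduces
to a graph Laplacian. The difficulty lies in the coarse variables, so it cannot be avoided
by a different approximation or representation of the harmonic extension. Separating face
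moments remove it. They are exactly the moments for which Schwarz relaxation satisfies the
smoothing assumption for every coefficient, and they give a sparse two-grid method with a
uniform bound.

The hardness results concern the worst case. They use specially arranged coefficients and
large constants, and they do not exclude fast interpolation for simple interfaces. We have
not classified the complexity for the nonseparating spaces outside
Theorems~\ref{thm:equiv} and~\ref{thm:few}. The convergence result has two levels only,
since the enlarged coarse problem is no longer a lowest-order edge discretization.
Tetrahedral meshes and a multilevel version remain open.

\begin{thebibliography}{99}\small
\bibitem{AFW} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Multigrid in
$H(\mathrm{div})$ and $H(\mathrm{curl})$}, Numer. Math., 85 (2000), pp.~197--217.
\bibitem{Aug} Y.~Augenstein, \emph{Maxwell's equations are universal for sparse linear
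algebra}, arXiv:2610.38913, 2026.
\bibitem{Cohen} M.~B. Cohen, B.~T. Fasy, G.~L. Miller, A.~Nayyeri, R.~Peng, and
N.~Walkington, \emph{Solving 1-Laplacians in nearly linear time: Collapsing and expanding
a topological ball}, in Proc. SODA, 2014.
\bibitem{DKPZ} M.~Ding, R.~Kyng, M.~Probst Gutenberg, and P.~Zhang, \emph{Hardness results
for Laplacians of simplicial complexes via sparse-linear equation complete gadgets},
arXiv:2202.05011, 2022.
\bibitem{ESW} P.~Eades, A.~Symvonis, and S.~Whitesides, \emph{Three-dimensional orthogonal
graph drawing algorithms}, Discrete Appl. Math., 103 (2000), pp.~55--87.
\bibitem{FV} R.~D. Falgout and P.~S. Vassilevski, \emph{On generalizing the algebraic
multigrid framework}, SIAM J. Numer. Anal., 42 (2004), pp.~1669--1693.
\bibitem{Gale} D.~Gale, \emph{A theorem on flows in networks}, Pacific J. Math., 7 (1957),
pp.~1073--1082.
\bibitem{Hiptmair} R.~Hiptmair, \emph{Multigrid method for Maxwell's equations}, SIAM J.
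Numer. Anal., 36 (1998), pp.~204--225.
\bibitem{HX} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in
$H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal., 45 (2007),
pp.~2483--2509.
\bibitem{Itai} A.~Itai, \emph{Two-commodity flow}, J. ACM, 25 (1978), pp.~596--611.
\bibitem{JL} J.~Jones and B.~Lee, \emph{A multigrid method for variable coefficient
Maxwell's equations}, SIAM J. Sci. Comput., 27 (2006), pp.~1689--1708.
\bibitem{ParELAG} D.~Z. Kalchev, P.~S. Vassilevski, and U.~Villa, \emph{Parallel
element-based algebraic multigrid for $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems
using the ParELAG library}, arXiv:2107.05613, 2021.
\bibitem{KB} A.~N. Kolmogorov and Ya.~M. Barzdin, \emph{On the realization of networks in
three-dimensional space}, Problemy Kibernet., 19 (1967), pp.~261--268.
\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth, and H.~Al Daas, \emph{Two-level convergence
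of algebraic multigrid with overlapping smoothers and spectral coarse grids},
arXiv:2606.18404, 2026.
\bibitem{KZ} R.~Kyng and P.~Zhang, \emph{Hardness results for structured linear systems},
in Proc. FOCS, 2017.
\bibitem{NP} A.~Napov and R.~Perrussel, \emph{Algebraic analysis of two-level multigrid
methods for edge elements}, Electron. Trans. Numer. Anal., 51 (2019), pp.~387--411.
\bibitem{Paynter} H.~M. Paynter, \emph{Analysis and Design of Engineering Systems}, MIT
Press, 1961.
\bibitem{RS} S.~Reitzinger and J.~Sch\"oberl, \emph{An algebraic multigrid method for
finite element discretizations with edge elements}, Numer. Linear Algebra Appl., 9 (2002),
pp.~223--238.
\bibitem{Shen} T.~Shen, J.~Brannick, R.~Falgout, K.~Kahl, and J.~Schroder, \emph{Nodal
coarsening and approximate ideal interpolation for $H(\mathrm{curl})$ in algebraic
multigrid}, arXiv:2602.23613, 2026.
\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Nearly linear time algorithms for
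preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix
Anal. Appl., 35 (2014), pp.~835--885.
\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl,
\emph{Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in
the overlaps}, Numer. Math., 126 (2014), pp.~741--770.
\bibitem{XZ} J.~Xu and L.~Zikatanov, \emph{The method of alternating projections and the
method of subspace corrections in Hilbert space}, J. Amer. Math. Soc., 15 (2002),
pp.~573--597.
\end{thebibliography}

\end{document}
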